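\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\tilde v}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}
\newcommand{\ts}{\tilde s}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Optimal Rates in the Cox Changepoint Model with Covariate Measurement Error and Unknown Covariate Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Cox model with a threshold effect, the slope of the log hazard changes at an unknown value of the main covariate. When that covariate is measured with normal error, the best-performing corrections assume that the true covariate is normal as well. We determine what can be achieved when its distribution is unknown. For a bounded covariate, under the usual assumption that censoring is independent given the true covariates, the minimax rate is $\exp\{-(\kappa+o(1))\log n/\log\log n\}$, which is slower than every power of $n$. We find the constant $\kappa$ explicitly for the changepoint, for each slope, and for the coefficients of the error-free covariates. A single estimator attains all these rates. It allows time-dependent covariates and left truncation, and it does not use the support of the covariate. The lower bound needs only a vanishingly weak dependence of censoring on the covariate, and it also rules out root-$n$ estimation in any neighborhood of the normal model. We then treat completely independent censoring in a rare-disease cohort with $n$ subjects and about $D=n^d$ events. Here there is a phase transition at $d=2/3$. Above it the minimax rate is $n/D^{3/2}$. At or below it no polynomial rate is possible, even with complete follow-up.
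\end{abstract}

\section{Introduction}

Consider a main covariate $X(t)$ and error-free covariates $Z(t)\in\real^p$, with hazard
\begin{equation}
\lambda(t|x(t),z(t))=\lambda_0(t)\exp\{\gamma^Tz(t)+\beta x(t)+\omega(x(t)-\tau)_+\}. \label{model}
\end{equation}
In place of $X(t)$ we see $W(t)=X(t)+U(t)$, where $U(t)$ is normal. Agami, Zucker and Spiegelman studied this model with $\tau$ known (2018a) and unknown (2018b); see also Agami (2022), and K\"uchenhoff and Carroll (1997) for generalized linear models. They recommend a bias-corrected induced relative risk method and the pseudo-partial likelihood method of Zucker (2005). Both are implemented with $X$ normal given $Z$, and the authors report that the results are sensitive to normality.

When there is no threshold, no model for $X$ is needed: corrected score estimators are $\sqrt n$-consistent (Nakamura, 1992; Kong and Gu, 1999; Huang and Wang, 2000). We ask how accurately (\ref{model}) can be fitted without such a model. We obtain the minimax rate under the standard assumptions of Cox regression, including the constant in its exponent. We also show that completely independent censoring restores a polynomial rate only if the number of events exceeds $n^{2/3}$.

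The closest earlier results are upper bounds. Martin-Magniette and Taupin (2009) treat general relative risks with a parametric baseline hazard and covariate-free censoring. For normal error and a relative risk of finite smoothness, their rate is a power of $1/\log n$. For regression functions with singularities at known points, Butucea and Taupin (2008) use smooth weights to reach $\exp\{-c(\log n)^{a}\}$ with $a<1/2$. They ask whether root-$n$ estimation is always possible. Our rate is faster than both, and our lower bound answers the hazard version of their question in the negative. We know of no earlier minimax lower bound for (\ref{model}).

Several of our tools are borrowed. Unbiased estimation of functions of a normal mean goes back to Stefanski (1989). Lower bounds by moment matching are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2020) project estimated moments onto the set of feasible moments in Gaussian mixtures. Aragam and Tai (2023) found a rate of the same order as ours, without the constant, for the different problem of separating two Gaussian convolutions. In Section 3.4 we multiply the equations of the two branches of the relative risk, as is done when two lines are fitted as a degenerate conic (Shklyar, 2016).

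The assumptions and the two estimators are given in Section 2, and the results in Section 3. Section 4 relates them to the study that motivated the model. Section 5 summarizes, and all proofs are collected in Section 6.

\section{Methods Considered}

\subsection{Setting, Notation, and Background}

Write $v=(x,z)$, $V(t)=(X(t),Z(t))$ and $\theta=(\gamma,\beta,\omega,\tau)$. Let $r(v)=r(v,\theta)$ be the exponential factor in (\ref{model}). Its two \emph{branches}, defined for all $x$, are
\[
r_-(v)=e^{\gamma^Tz+\beta x},\qquad r_+(v)=e^{\gamma^Tz+\beta x+\omega(x-\tau)}.
\]
A prime always refers to a second parameter value or model, never to a derivative. There are $n$ i.i.d.\ subjects, followed on $[0,t^*]$. For each we observe the at-risk indicator $Y(t)$, the event counting process $N(t)$, and, while $Y(t)=1$, the values $W(t)$ and $Z(t)$. The case $p=0$ is allowed. Our assumptions are as follows.

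\medskip
\noindent GA1. $X(t)$ lies in a bounded interval $I=[x_-,x_+]$, and $Z(t)$ in a compact set $\cZ$. The parameter space $\Theta$ is compact, and every $\theta\in\Theta$ has $\omega\ne0$ and $x_-<\tau<x_+$.

\noindent GA2. $V$ and $Y$ are predictable, $N$ has intensity $Y(t)\lambda_0(t)r(V(t))$, and $N(t^*)\le1$. The measurable process $U$ is independent of $(V,Y,N)$, and each $U(t)$ is $N(0,\sigma^2)$ with $\sigma>0$ known.

\noindent GA3. For $0<t\le t^*$, the measure $y_t(dv)=P(Y(t)=1,V(t)\in dv)$ is at least $c_0\,dx\,\nu(dz)$ on $I\times\cZ$. Here $c_0>0$, and $\nu$ is a probability measure with nonsingular covariance matrix.

\noindent GA4. $c_0\eps\le\lambda_0(t)\le\eps/c_0$, where $\eps=\eps_n\in(0,1]$.
\medskip

The expected number of events is of order $D=n\eps$. A common disease corresponds to $\eps=1$ and a rare disease to $\eps\to0$. Let $\cP(\eps)$ be the class of all models satisfying GA1--GA4. It permits time-dependent covariates, left truncation, and censoring that depends on the true covariates. Let $\cP_0(\eps)$ be the subclass in which $V$ and $U$ are constant in time, all subjects enter at time 0, and the censoring time is independent of $V$, $U$ and the event time.

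Put $L(m)=\log m/\log\log m$ and
\begin{equation}
\kappa_+(\tau)=2\,\mathrm{arsinh}\sqrt{\frac{x_+-\tau}{\tau-x_-}},\qquad
\kappa_-(\tau)=2\,\mathrm{arsinh}\sqrt{\frac{\tau-x_-}{x_+-\tau}}. \label{kappa}
\end{equation}
Throughout, $\xi=\xi(\theta)$ is one of the following parameters, and $\kappa_\xi$ is the constant below it, evaluated at the true $\tau$.
\begin{center}
\begin{tabular}{c|cccc}
$\xi$ & $\beta$ & $\beta+\omega$ & $\tau$ or $\omega$ & a component of $\gamma$\\ \hline
$\kappa_\xi$ & $\kappa_-$ & $\kappa_+$ & $\min(\kappa_-,\kappa_+)$ & $\max(\kappa_-,\kappa_+)$
\end{tabular}
\end{center}
The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $\eps$ or the member of the class, except that in the lower bounds they may depend on the reference model defined in Section 3.3.

\subsection{Description of the Methods Examined}

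Let $B\subset\real^{p+1}$ be a cube centered at the origin that contains $(\beta,\gamma)$ and $(\beta+\omega,\gamma)$ for all $\theta\in\Theta$. The function $H_k(w,a)=\partial_a^k\exp(aw-a^2\sigma^2/2)$ satisfies $E\,H_k(x+U,a)=x^ke^{ax}$.

\head{A. Pair-Moment Method.} Pair each case $v$ with each other member $\tv=(\tx,\tz)$ of its risk set. The mean measure of these pairs is $r(v)S(dv,d\tv)$, where
\[
S(dv,d\tv)=\int_0^{t^*}y_t(dv)\,y_t(d\tv)\,\lambda_0(t)\,dt
\]
is nonnegative and symmetric. The method uses only these two properties of $S$.

Let $K=\lfloor L(D)\rfloor$, and let $\cF_K$ consist of the functions
\[
f(v,\tv)=x^j\tx^k\,\phi\,e^{a\tx+b^T\tz},\qquad 0\le j,k\le K,\quad (a,b)\in B,
\]
where $\phi$ is 1 or a component of $(z,\tz)$. The corrected version of $f$ is $f^*=H_j(w,0)H_k(\tilde w,a)\,\phi\,e^{b^T\tz}$. Define
\[
\hat M(f)=\frac1{n(n-1)}\sum_{i\ne l}\int_0^{t^*}f^*\big(W_i(t),Z_i(t),W_l(t),Z_l(t)\big)Y_l(t)\,dN_i(t),
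\]
\[
Q(\theta')=\inf_{S'}\ \sup_{f\in\cF_K}\Big|\hat M(f)-\int f(v,\tv)\,r(v,\theta')\,S'(dv,d\tv)\Big| .
\]
The infimum is over all finite, nonnegative, symmetric, compactly supported measures on $(\real\times\cZ)^2$, so it is a convex problem. The estimator $\hat\theta$ is any point of $\Theta$ with $Q(\hat\theta)\le\inf_\Theta Q+1/n$. It does not use $I$, $c_0$ or $\nu$.

\head{B. Depletion Method.} This method is for $\cP_0(\eps)$. It uses the fact that high-risk subjects leave the cohort first. Let $\cE$ consist of the functions $f(v)=e^{ax+b^Tz}$ with $(a,b)\in3B$, and put
\[
G(f)=E f(V),\qquad N_f(t)=E[f(V)N(t)],\qquad y(t)=EY(t).
\]
These have unbiased sample versions, obtained by using $f^*=f(W,Z)e^{-a^2\sigma^2/2}$ in place of $f(V)$. The distance between two such collections is
\begin{equation}
\eps^{-1}\sup_{f\in\cE,\,t}|N_f(t)-N'_f(t)|+\sup_{f\in\cE}|G(f)-G'(f)|+\int_0^{t^*}|y(t)-y'(t)|\,dt. \label{dist}
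\end{equation}
The estimator $\check\theta$ is the parameter of any member of $\cP_0(\eps)$ whose distance from the sample versions is within $D^{-1/2}$ of the infimum.

\section{Asymptotic Properties}

\subsection{Description}

The following informal picture explains the results. With normal error, about $K=L(D)$ moments of the covariate can be estimated among the cases. A polynomial of degree $K$ that is bounded by 1 on $[x_-,\tau]$ can grow to about $e^{\kappa_+K}$ at $x_+$, and no further. This limits how well one branch can be isolated from the other. If censoring is completely independent, the cases also drift toward lower risk over time. The drift has relative size $\eps$ and is seen in $D$ events, so it supplies information of order $D\eps^2=D^3/n^2$.

\subsection{The Pair-Moment Method}

Suppose $D\to\infty$, and put $\varrho=(K!/D)^{1/4}$. Since $K\log K\le\log D-K\log\log\log D$,
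\begin{equation}
C^K\varrho\to0\quad\mbox{for every constant }C. \label{small}
\end{equation}

\head{Lemma 1.} With probability tending to 1, uniformly over $\cP(\eps)$, we have $\sup_{f\in\cF_K}|\hat M(f)-\int f\,r(v)\,dS|\le\eps\varrho$.

\head{Lemma 2.} Let $\theta'\in\Theta$ and let $S'$ be as in the definition of $Q$. Suppose that
\[
\sup_{f\in\cF_K}\Big|\int f\,r(v)\,dS-\int f\,r'(v)\,dS'\Big|\le4\eps\varrho .
\]
Then, for $D$ large, $|\xi(\theta')-\xi(\theta)|\le CK^6e^{-\kappa_\xi K}$ for every $\xi$.

\head{Theorem 1.} If $D\to\infty$, then for every $\xi$ and every $\eta>0$,
\[
\sup_{P\in\cP(\eps)}P\Big(|\xi(\hat\theta)-\xi(\theta)|>e^{-(\kappa_\xi-\eta)L(D)}\Big)\to0 .
\]

\subsection{The Lower Bound}

A \emph{reference model} is a sequence $P_n\in\cP_0(\eps_n)$ with the following features. The parameter $\theta$ is a fixed interior point of $\Theta$, and $Z$ has a fixed law. Given $Z=z$, $X$ has a fixed density $g(x|z)$ on $I$ that lies between two positive constants. The baseline hazard is $\eps_n$ times a fixed continuous function. Censoring occurs at a constant rate $\mu\ge0$ until time $t^*$. Finally, GA3 and GA4 hold with $2c_0$ in place of $c_0$.

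A \emph{neighbor} of $P_n$ is a sequence $P_n'$ with $\theta_n'\to\theta$, the same law of $Z$, time-independent $V$ and $U$, and no delayed entry. Its event and censoring times are independent given $V$. Its density of $X$ given $Z$, its baseline hazard and its censoring hazard are uniformly $1+o(1)$ times those of $P_n$. Neighbors belong to $\cP(\eps_n)$ for large $n$.

Let $\TV_n$ be the total variation distance between the laws of the observed sample under $P_n$ and $P_n'$. If $|\xi(\theta_n')-\xi(\theta)|=\delta_n$, then under one of the two models any estimator of $\xi$ errs by at least $\delta_n/2$ with probability at least $(1-\TV_n)/2$.

Let $\varphi$ be the $N(0,\sigma^2)$ density. For a bounded function $u$ on $I$, define the norm
\[
\|u\|_*^2=\int\frac{(u*\varphi)^2}{1_I*\varphi}\,dw .
\]
By the Cauchy--Schwarz inequality, $\|u\|_*\le C\|u\|_\infty$. Call $u$ \emph{$K$-null} if $\int_Ix^ju(x)\,dx=0$ for $0\le j<K$. In this subsection $K$ is any large integer.

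\head{Lemma 3.} Let $u$ be $K$-null.

\noindent (i) If $A(x)=be^{ax}$ with $a$ and $b$ bounded, then $\|Au\|_*\le C^KK^{-K/2}\|u\|_\infty$.

\noindent (ii) Let $A$ range over a family of entire functions that is uniformly bounded on compact sets. For every $M$ there is a $C$ such that $\|Au\|_*\le Ce^{-MK}\|u\|_\infty$.

\head{Lemma 4.} Fix $z\in\cZ$ and a sign $s$. Let $r'=e^\alpha r(\cdot,\theta')$ with $\theta'\in\Theta$ and $|\alpha|\le1$, and let $r'_\pm$ be its branches. To every bounded $f$ that vanishes outside the interval between $\tau'$ and $x_s$, one can assign $K$-null functions $u$ and $h$, linearly in $f$, such that
\begin{equation}
(r'-r'_{-s})u=h-f\ \mbox{ on }I,\qquad \|u\|_\infty+\|h\|_\infty\le CK^6e^{K\kappa_s(\tau')}\|f\|_\infty . \label{hide}
\end{equation}

\head{Theorem 2.} Take any reference model with $\mu>0$, any $\xi$ and $\eta>0$, and any sequence $0<\delta_n\le e^{-(\kappa_\xi+\eta)L(n)}$. There is a neighbor with $|\xi(\theta_n')-\xi(\theta)|=\delta_n$ and $\TV_n\to0$. Unless $\xi=\tau$, it can be chosen with $\tau_n'=\tau$.

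\medskip
If $\log D/\log n\to1$, then $L(D)/L(n)\to1$, and Theorems 1 and 2 give our main result.

\head{Corollary 1.} Suppose $\log D/\log n\to1$, as is the case for a fixed baseline hazard. Around every reference model with $\mu>0$, the minimax rate for $\xi$ in $\cP(\eps)$ is
\[
\exp\Big\{-(\kappa_\xi+o(1))\frac{\log n}{\log\log n}\Big\},
\]
and $\hat\theta$ attains it simultaneously for all $\xi$.

\medskip
\noindent\emph{Remark}: Knowing $\tau$ does not improve the constants for the other parameters. The coefficients of the error-free covariates also cannot be estimated at a polynomial rate, even if $Z$ is independent of $X$ in the reference model. The error variance affects only the $o(1)$ term.

\medskip
The failure of root-$n$ estimation does not depend on the covariate being bounded.

\head{Corollary 2.} Modify a reference model with $\eps=1$ and $\mu>0$ by letting $X$ given $Z=z$ be $N(\alpha_0+\alpha_1^Tz,\sigma_x^2)$. For every $\xi$ and every $M>0$ there is a neighbor with $|\xi(\theta_n')-\xi(\theta)|=M/\sqrt n$ and $\TV_n\to0$. Hence no estimator is $\sqrt n$-consistent uniformly over a neighborhood of the normal model.

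\subsection{Rare Disease with Independent Censoring}

\noindent\textbf{Lemma 5.} There are $\eps_0,\varrho_0>0$ with the following property. If $\eps\le\eps_0$ and two members of $\cP_0(\eps)$ are at distance $\varrho\le\varrho_0$ in the sense of (\ref{dist}), then $|\theta-\theta'|\le C\varrho/\eps$.

\head{Theorem 3.} (i) If $\eps\to0$ and $D\to\infty$, then $|\check\theta-\theta|=O_p(n/D^{3/2})$, uniformly over $\cP_0(\eps)$.

\noindent (ii) Take any reference model, with $\mu=0$ allowed, and any $\xi$, $\eta>0$ and $a\in(0,1]$. There is a neighbor in $\cP_0(\eps)$, with the same censoring distribution, such that
\[
|\xi(\theta_n')-\xi(\theta)|=\min\Big\{\frac{a\,n}{D^{3/2}},\ e^{-(\kappa_\xi+\eta)L(n)}\Big\},\qquad\limsup_n\TV_n\le Ca .
\]

Since $L(n^d)/L(n)\to d$, Theorems 1 and 3 yield the following phase transition.

\head{Corollary 3.} Let $D=n^d$, and consider the minimax rate for $\xi$ in $\cP_0(\eps)$ around a reference model.

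\noindent (i) If $2/3<d<1$, the rate is exactly of order $n^{-(3d-2)/2}$.

\noindent (ii) If $0<d\le2/3$, the rate lies between $e^{-(\kappa_\xi+o(1))L(n)}$ and $e^{-(d\kappa_\xi-o(1))L(n)}$.

\section{Illustrative Example}

The air pollution analysis of Agami et al.\ (2018b) follows 93,013 women in the Nurses' Health Study, with 1,073 fatal myocardial infarctions. Here $n^{2/3}\approx2{,}050$ and $D^3/n^2\approx0.14$. Their rare-disease simulation design has $D^3/n^2=1.35$, and their common-disease design has $D^3/n^2=375$. Our bounds contain unspecified constants, so these figures are only indicative. They suggest that at the incidence seen in the study, a precise estimate of the threshold must draw on an assumed covariate distribution or on validation data.

The constants (\ref{kappa}) also agree with their finding that a changepoint near either end of the covariate range is harder to locate. At the midpoint of $I$ we have $\kappa_\tau=2\log(1+\sqrt2)\approx1.76$. At one tenth of the range we have $\kappa_\tau\approx0.65$.

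\section{Summary}

With normal measurement error and an unknown covariate distribution, a threshold changes the character of Cox regression. Under the standard censoring assumption, every parameter has a subpolynomial minimax rate, with an explicit constant determined by the position of the changepoint. Completely independent censoring helps only when the number of events exceeds $n^{2/3}$.

Some questions remain. When $D=n^d$ with $d<1$, we determine the constant in the subpolynomial rate only up to the factor $d$. For a normal covariate we exclude root-$n$ estimation but do not find the exact rate. The upper bounds treat $\sigma^2$ as known, while the lower bounds hold all the more if it is not. The estimators were designed to establish the rates, and we have not studied their finite-sample behavior.

\section{Proof of Results}

\noindent\textbf{Proof of Lemma 1.} For bounded $x$ and $a$ and for $k\ge1$, Cauchy's estimate on circles of radius $\sqrt k$ gives
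\[
E\,H_k(x+U,a)^2=\partial_a^k\partial_{\tilde a}^k\,e^{(a+\tilde a)x+a\tilde a\sigma^2}\big|_{\tilde a=a}\le k!^2k^{-k}e^{Ck}\le C^kk!.
\]
Let $J_{il}$ be the $(i,l)$ summand of $\hat M(f)$. Averaging first over the errors and then using GA2 gives $EJ_{12}=\int f\,r(v)\,dS$. The process $N$ jumps at most once and has intensity at most $C\eps$. Therefore
\[
EJ_{12}^2\le C^K\eps K!^2,\qquad E\{E(J_{12}|\mbox{subject }1)^2\}\le C^K\eps K!,\qquad E\{E(J_{12}|\mbox{subject }2)^2\}\le C^K\eps^2K!.
\]
In the last two bounds, averaging over the other subject replaces its corrected factor by a quantity bounded by $C^K$. The last bound also uses the Cauchy--Schwarz inequality in $t$. Since $K!\le D\le n$, the variance formula for U-statistics gives
\[
\mbox{Var}\,\hat M(f)\le C^K(\eps K!/n+\eps K!^2/n^2)\le C^K\eps^2\varrho^4 .
\]
For a smooth function $F$ on the cube $B$, the fundamental theorem of calculus, applied in each coordinate, gives
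\begin{equation}
\sup_B|F|\le C\sum_{m\in\{0,1\}^{p+1}}\int_B|\partial^mF| . \label{sob}
\end{equation}
These derivatives of $\hat M(f)$ in $(a,b)$ raise $k$ by at most 1 and introduce bounded factors in $\tz$. They therefore obey the same variance bound. There are $O(K^2)$ choices of $(j,k,\phi)$, so the supremum in the lemma has mean at most $C^K\eps\varrho^2$. Markov's inequality and (\ref{small}) finish the proof. $\square$

\head{Proof of Lemma 2.} Fix signs $s,\ts\in\{-1,+1\}$. For a function $\psi$ of $v$, put
\[
\Delta_\psi(v,\tv)=\psi(v)r'_{\ts}(\tv)-\psi(\tv)r'_s(v).
\]
Let $\Phi$ be a polynomial of degree at most $K$ in each of $x$ and $\tx$, affine in $(z,\tz)$, with coefficients bounded by $C^K$. By the symmetry of $S$,
\[
\int\Phi\Delta_r\,dS=\int\{\Phi(v,\tv)r'_{\ts}(\tv)-\Phi(\tv,v)r'_s(\tv)\}\,r(v)\,dS,
\]
and the same holds with $(r',S')$ in place of $(r,S)$. The expression in braces is a linear combination of members of $\cF_K$. Hence
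\begin{equation}
\int\Phi\Delta_r\,dS\ge\int\Phi\Delta_{r'}\,dS'-C^K\eps\varrho . \label{cert}
\end{equation}
We construct $\Phi$ so that the integral on the right is nonnegative whatever $S'$ is.

\emph{Step 1: a sign property.} We have
\[
\Delta_{r'}=r'_s(v)r'_{\ts}(\tv)\big[e^{\omega'(s(\tau'-x))_+}-e^{\omega'(\ts(\tau'-\tx))_+}\big].
\]
Thus $\Delta_{r'}=0$ on the quadrant $A'=\{s(x-\tau')\ge0,\ \ts(\tx-\tau')\ge0\}$. Since the positive part is monotone, $\ell\Delta_{r'}\ge0$ everywhere, where
\[
\ell(x,\tx)=\omega'\{s(\tau'-x)-\ts(\tau'-\tx)\}.
\]
Let $A$ be the corresponding quadrant for the true $\tau$, intersected with $I^2$. On $A$ we have $\Delta_r=r_{\ts}(\tv)r_s'(v)(e^\Gamma-1)=\chi\Gamma$, where $c\le\chi\le C$ and
\[
\Gamma=\log\frac{r_s(v)}{r'_s(v)}-\log\frac{r_{\ts}(\tv)}{r'_{\ts}(\tv)}=\Gamma_0(x,\tx)+(\gamma-\gamma')^T(z-\tz).
\]
Here $\Gamma_0$ is affine. Let $\|\Gamma\|$ be the Euclidean norm of the vector formed by $\gamma-\gamma'$ and the coefficients of $\Gamma_0$. We will bound $\|\Gamma\|$, so we may assume it is positive and put $\bar\Gamma=\Gamma/\|\Gamma\|$.

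\emph{Step 2: the polynomial.} Let $\zeta$ be the distance from $(x,\tx)$ to the corner $(x_s,x_{\ts})$. By GA1, $\zeta\ge c$ outside $A'$. So there is a constant $C_1$ with $C_1\zeta^8-\ell\bar\Gamma\ge0$ outside $A'$, for all $z,\tz\in\cZ$.

Let $k=\lfloor(K-9)/2\rfloor$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Let $u_s$ be the affine map sending $x_{-s}$ to $-1$ and $\tau$ to 1. By (\ref{kappa}), $u_s(x_s)=\cosh\kappa_s$. Define
\[
w_s(x)=e^{-2k\kappa_s}T_k(u_s(x))^2,\qquad w=w_s(x)w_{\ts}(\tx),\qquad\Phi=w\,(C_1\zeta^8-\ell\bar\Gamma)\,\ell .
\]
This $\Phi$ is admissible in (\ref{cert}), and $\Phi\Delta_{r'}\ge0$ everywhere. Therefore
\begin{equation}
\int\Phi\Delta_r\,dS\ge-C^K\eps\varrho . \label{cert2}
\end{equation}

\emph{Step 3: evaluation under the true model.} Between $x_{-s}$ and $\tau$ we have $w_s\le e^{-2k\kappa_s}$. Between $\tau$ and $x_s$ we have $T_k(u_s)=\cosh(k\,\mathrm{arcosh}\,u_s)$. On that interval $\kappa_s-\mathrm{arcosh}\,u_s(x)$ is at least $c|x-x_s|$, and near $x_s$ it is at most $C|x-x_s|$. With $\underline\kappa=\min(\kappa_s,\kappa_{\ts})$, it follows that
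\[
w\le e^{-2k\underline\kappa}\ \mbox{ on }I^2\setminus A,\qquad w\le e^{-ck\zeta}\ \mbox{ on }A,\qquad w\ge c\ \mbox{ on }A_k,
\]
where $A_k\subset A$ is the square of side $1/k$ at the corner. In particular $w\zeta^8\le Ck^{-8}$ on $A$. The measure $S$ has mass at most $C\eps$, so
\[
\int\Phi\Delta_r\,dS\le C\eps e^{-2k\underline\kappa}+\|\Gamma\|\Big\{C\eps k^{-8}-c\int_{A_k}(\ell\bar\Gamma)^2\,dS\Big\}.
\]
By GA3 and GA4, $S\ge c\eps\,dx\,d\tx\,\nu(dz)\nu(d\tz)$. Moreover,
\[
\iint\Gamma^2\,\nu(dz)\nu(d\tz)\ge\Gamma_0^2+c|\gamma-\gamma'|^2\ge c\|\Gamma\|^2q(x,\tx)^2,
\]
where $q$ is an affine function whose coefficients have norm 1; take either $q=1$ or $\Gamma_0$ normalized. Since $|\omega'|\ge c$, the product $\ell q$ is a polynomial of degree at most 2 whose coefficients have norm at least $c$. Rescaling $A_k$ to the unit square and using equivalence of norms gives $\int_{A_k}(\ell q)^2dx\,d\tx\ge ck^{-6}$. For large $k$, the term in braces is therefore at most $-c\eps k^{-6}$. Together with (\ref{cert2}) and (\ref{small}), this gives
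\[
\|\Gamma\|\le Ck^6(e^{-2k\underline\kappa}+C^K\varrho)\le CK^6e^{-K\underline\kappa}.
\]

\emph{Step 4: the parameters.} For $s=\ts$, the coefficients of $\Gamma$ include $\gamma-\gamma'$ and the error in the slope of branch $s$. This proves the claims for $\beta$, $\beta+\omega$, $\omega$ and $\gamma$. For $s=+1$ and $\ts=-1$, the constant term of $\Gamma_0$ is $\omega'\tau'-\omega\tau$. With the bound on $\omega-\omega'$, this proves the claim for $\tau$. $\square$

\head{Proof of Theorem 1.} On the event in Lemma 1 we have $Q(\theta)\le\eps\varrho$. Also $\eps\varrho\ge D^{3/4}/n\ge1/n$, so $Q(\hat\theta)\le2\eps\varrho$. Hence some $S'$ satisfies the hypothesis of Lemma 2 with $\theta'=\hat\theta$, and the theorem follows. $\square$

\head{Proof of Lemma 3.} By translation we may take $I=[-R_0,R_0]$. Then, by symmetry,
\[
(1_I*\varphi)(w)=\varphi(w)\int_I\cosh(wx/\sigma^2)e^{-x^2/(2\sigma^2)}dx\ge c\varphi(w).
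\]
Since $\int\varphi(w-x)\varphi(w-\tx)/\varphi(w)\,dw=e^{x\tx/\sigma^2}$, we get
\[
\|Au\|_*^2\le C\sum_{j\ge0}\frac{m_j^2}{\sigma^{2j}j!},\qquad m_j=\int_Ix^jA(x)u(x)\,dx .
\]
Let $R\ge2R_0$, and let $\bar A$ be the maximum of $|A|$ on the circle of radius $R$. The $i$th Taylor coefficient of $x^jA(x)$ is at most $\bar AR^{j-i}$ in modulus, and only the terms with $i\ge K$ contribute to $m_j$. Thus $|m_j|\le C\bar AR^j(R_0/R)^K\|u\|_\infty$, and
\[
\|Au\|_*\le C\bar A\,(R_0/R)^Ke^{R^2/(2\sigma^2)}\|u\|_\infty .
\]
Take $R=\sqrt K$ for (i), and take $R$ to be a large constant for (ii). $\square$

\head{Proof of Lemma 4.} We treat $s=+1$; the other case is its mirror image. Let $J\subset I$ be an interval of length at least $c$, with orthonormal Legendre polynomials $p_j$. For a bounded $f_0$ on $I$, put
\[
\Pi_Jf_0=1_J\sum_{j<K}p_j\int_If_0p_j\,dx .
\]
Then $f_0-\Pi_Jf_0$ is $K$-null. Let $u_J$ map $J$ affinely onto $[-1,1]$. Laplace's integral formula for Legendre polynomials gives $|p_j(x)|\le C\sqrt{j+1}\,e^{j\,\mathrm{arcosh}\max(1,|u_J(x)|)}$. Consequently
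\begin{equation}
\|\Pi_Jf_0\|_\infty\le CK^2e^{K\bar\kappa}\|f_0\|_\infty, \label{leg}
\end{equation}
where $\bar\kappa$ is the maximum of $\mathrm{arcosh}\max(1,|u_J|)$ on the support of $f_0$.

We first deal with the points close to the changepoint. Let $J=(\tau'+K^{-2},x_+]$, let $f_0=f\,1_{[\tau',\tau'+K^{-2}]}$, and put $h=f_0-\Pi_Jf_0$. In (\ref{leg}) we have $\bar\kappa\le C/K$, so $\|h\|_\infty\le CK^2\|f\|_\infty$. The function $h-f$ vanishes outside $J$, and $|r'_+-r'_-|\ge cK^{-2}$ on $J$. So
\[
u_0=1_J\,\frac{h-f}{r'_+-r'_-}
\]
satisfies $\|u_0\|_\infty\le CK^4\|f\|_\infty$. Finally put $u=u_0-\Pi_{[x_-,\tau')}u_0$. The second term lives where $r'=r'_-$, so $(r'-r'_-)u=h-f$ on all of $I$. The norm bound follows from (\ref{leg}), now with $\bar\kappa\le\kappa_+(\tau')$. $\square$

\head{Proof of Theorem 2.} Write $\delta=\delta_n$. All functions are considered for a fixed value of $Z$, which is suppressed, and all bounds are uniform in that value.

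\emph{Step 1: the alternative hazard.} We take the hazard $\lambda_0r'$ with $r'=e^\alpha r(\cdot,\theta')$, the factor $e^\alpha$ being part of the new baseline hazard. The changes below are available. Parameters not listed are unchanged, and $\alpha=0$ unless stated.
\begin{center}
\begin{tabular}{lll}
Change & Moves by $\delta$ & $r'-r$ vanishes outside\\ \hline
$\omega'=\omega+\delta$ & $\beta+\omega$, $\omega$ & $[\tau',x_+]$\\
$\beta'=\beta-\delta$, $\omega'=\omega+\delta$, $\alpha=\delta\tau$ & $\beta$, $\omega$ & $[x_-,\tau']$\\
$\tau'=\tau-\delta$ & $\tau$ & $[\tau',x_+]$\\
$\tau'=\tau+\delta$, $\alpha=\omega\delta$ & $\tau$ & $[x_-,\tau']$\\
$\gamma_l'=\gamma_l+\delta$ & $\gamma_l$ & $I$
\end{tabular}
\end{center}
In every row $\|r'-r\|_\infty\le C\delta$. For each $\xi$ we can choose a row that moves $\xi$ and involves only sides $s$ of $\tau'$ with $\kappa_s(\tau')\le\kappa_\xi+C\delta$. Sums over $s$ below run over these one or two sides.

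Choose $\eta'>0$ with $(1+\eta')\kappa_\xi<\kappa_\xi+\eta$, and put $K=\lceil(1+\eta')L(n)\rceil$. Then $K\delta\to0$, and
\begin{equation}
K^6e^{K\kappa_\xi}\delta\to0,\qquad nC^KK^{-K}\to0\ \mbox{ for every }C. \label{Kchoice}
\end{equation}
Let $f=(r'-r)f_1$ with $\|f_1\|_\infty\le C$. Split it at $\tau'$ as $\sum_sf_s$, apply Lemma 4 to each piece, and put $u=\sum_su_s$. Then
\begin{equation}
\|u_s\|_\infty+\|h_s\|_\infty\le CK^6e^{K\kappa_\xi}\delta=o(1),\qquad r'u+f=\sum_s(r'_{-s}u_s+h_s). \label{sum}
\end{equation}
Lemma 3(i) and (\ref{Kchoice}) give
\begin{equation}
\|u\|_*^2+\|r'u+f\|_*^2=o(1/n). \label{invis}
\end{equation}

\emph{Step 2: the alternative risk sets.} Let $\Lambda_0$ be the cumulative baseline hazard. Under $P_n$, the sub-density of being at risk at time $t$ with $X=x$ is
\[
y(t,x)=g(x)\exp\{-\Lambda_0(t)r(x)-\mu t\},
\]
which lies between two positive constants. Apply Step 1 to $f_t=(r'-r)y(t,\cdot)$, call the result $u_t$, and put $y'(t,\cdot)=y(t,\cdot)+u_t$. By linearity, $\partial_tu_t$ is the result of applying Step 1 to $(r'-r)\partial_ty$. So $u_t$ and $\partial_tu_t$ are $K$-null and uniformly $o(1)$.

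Let $X$ have density $y'(0,\cdot)$, which integrates to 1 because $\int u_0=0$. Let the censoring hazard be
\[
\mu'(t,x)=-\partial_t\log y'(t,x)-\lambda_0(t)r'(x)=\mu+o(1).
\]
This is positive for large $n$. We have defined a neighbor, and its at-risk sub-density is exactly $y'$.

\emph{Step 3: the observed data.} An observation is an event at a time $t$, a censoring at a time $t<t^*$, or survival to $t^*$. In each case the sub-density of $W$ is the convolution with $\varphi$ of a function of $x$. Under $P_n$ these functions are $\lambda_0ry$, $\mu y=-\partial_ty-\lambda_0ry$ and $y(t^*,\cdot)$. They are at least $c\lambda_0$, $c$ and $c$ on $I$. Under $P_n'$ they change by
\[
\lambda_0(r'u_t+f_t),\qquad-\partial_tu_t-\lambda_0(r'u_t+f_t),\qquad u_{t^*}.
\]
By (\ref{invis}), the $\chi^2$ divergence for one subject is $o(1/n)$. Hence $4\,\TV_n^2\le(1+\chi^2)^n-1\to0$. $\square$

\head{Proof of Corollary 2.} Let $I=[-R,R]$ with $R$ large and fixed, and let $\delta=M/\sqrt n$. Apply the preceding construction to the subjects with $X\in I$. It does not change $P(X\in I|Z)$. For $X\notin I$, use the hazard $\lambda_0r'$ and leave the density and the censoring unchanged.

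The squared Hellinger distance for one subject is at most the sum of the contributions of the two groups. The first is $o(1/n)$. For the second, revealing $X$ and the uncensored event time can only increase the distance. Two exponential laws with log rate ratio $a$ have squared Hellinger distance $2-2/\cosh(a/2)\le a^2/4$. Also $|\log(r'/r)|\le C\delta(1+|x|)$, with $C$ independent of $R$. So $n$ times the squared distance is at most
\[
o(1)+CM^2E[(1+X^2)1\{|X|>R\}].
\]
Letting $R\to\infty$ sufficiently slowly with $n$ gives $\TV_n\to0$. $\square$

\head{Proof of Lemma 5.} Let $G$ be the law of $V$, so that $G\ge c_0\,dx\,\nu(dz)$. In each of the two models, divide the relative risk and its branches by a constant so that $G(r)=G'(r')=1$. Let $\Lambda$ and $\Lambda'$ be the correspondingly rescaled cumulative baseline hazards; their derivatives are of exact order $\eps$. Let $\delta$ be the distance between the coefficient vectors of the affine functions $(\log r_-,\log r_+)$ and $(\log r_-',\log r_+')$. Then $|\theta-\theta'|\le C\delta$ and $\delta\le C$. Define
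\[
m_f(t)=G(fe^{-\Lambda(t)r}),\qquad h_f(t)=G(fre^{-\Lambda(t)r}),\qquad F_f(t)=\int_0^th_f\,d\Lambda=G(f)-m_f(t),
\]
and likewise in the primed model. In this proof $\Delta$ means unprimed minus primed, and $\|\cdot\|$ is the supremum over $t$.

\emph{Step 1: removing the censoring.} Under independent censoring, $A_f(t)=\int_0^tdN_f/y$ equals $\int_0^tdF_f/m_1$. Hence $m_1=e^{-A_1}$ and $F_f=\int e^{-A_1}dA_f$. The function $y$ is monotone and bounded below, and $dN_f'\le C\eps\,dt$. Integration by parts gives $\|\Delta A_f\|\le C\eps\varrho$, and then
\begin{equation}
\|\Delta F_f\|\le C\eps\varrho,\qquad\|\Delta m_f\|\le C\varrho\qquad(f\in\cE). \label{step1}
\end{equation}

\emph{Step 2: the drift.} Put $\Sigma=r'_-+r'_+$, $\Pi=r'_-r'_+$ and $q=(r-r'_-)(r-r'_+)$. At each point $r$ equals one of its branches, so $|q|\le C\delta$ on $I\times\cZ$. We have $r^2=\Sigma r-\Pi+q$ and $r'^2=\Sigma r'-\Pi$. Therefore
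\[
h_f(t)=h_f(0)-F_{f\Sigma}(t)+\int_0^tm_{f\Pi}\,d\Lambda-\int_0^tm_{fq}\,d\Lambda,
\]
and the same identity holds in the primed model without the last term.

From now on let $f=e^{ax+b^Tz}$ with $(a,b)\in B$. Then (\ref{step1}) applies to $f\Sigma$ and $f\Pi$. Subtracting the two identities and integrating by parts gives
\begin{equation}
\Delta h_f(t)=\Delta h_f(0)-\Lambda(t)G(fq)+O(\eps\varrho+\eps^2\delta+\|\Delta\Lambda\|). \label{drift}
\end{equation}
Now $\Delta h_1(0)=0$ and $\Lambda=\int dF_1/h_1$, where $h_1$ is monotone and bounded below. Thus
\[
\|\Delta\Lambda\|\le C(\eps\varrho+\eps\|\Delta h_1\|)\le C(\eps\varrho+\eps^2\delta+\eps\|\Delta\Lambda\|).
\]
For small $\eps$ this gives $\|\Delta\Lambda\|\le C(\eps\varrho+\eps^2\delta)$.

Next write $\Delta F_f=\int\Delta h_f\,d\Lambda+\int h_f'\,d(\Delta\Lambda)$. The total variation of $h_f'$ is $O(\eps)$, so (\ref{drift}) yields
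\[
\Delta F_f(t)=\Delta h_f(0)\Lambda(t)-\tfrac12G(fq)\Lambda(t)^2+h'_f(0)\Delta\Lambda(t)+O(\eps^2\varrho+\eps^3\delta).
\]
Subtract $h_f'(0)$ times the same relation for $f=1$. This removes $\Delta\Lambda$, and by (\ref{step1}),
\[
\Delta h_f(0)\Lambda(t)-\tfrac12\{G(fq)-h_f'(0)G(q)\}\Lambda(t)^2=O(\eps\varrho+\eps^3\delta).
\]
As $t$ varies, $\Lambda(t)$ covers $[0,c\eps]$. So the two coefficients are $O(\varrho+\eps^2\delta)$ and $O(\varrho/\eps+\eps\delta)$. Since $h_f(0)=G(fr)$, we obtain
\begin{equation}
G(fr)-G'(fr')=O(\varrho+\eps^2\delta),\qquad G\big(f\{q-G(q)r\}\big)=O(\varrho/\eps+\eps\delta). \label{two}
\end{equation}

\emph{Step 3: compactness.} If the lemma is false, there is a sequence of pairs of models with $\eps\to0$, $\varrho\to0$, $\delta>0$ and $\varrho/(\eps\delta)\to0$. Pass to a subsequence along which the branches converge and $G$ and $G'$ converge weakly. We use the same symbols for the limits. The limit $G$ still dominates $c_0\,dx\,\nu(dz)$.

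A compactly supported signed measure is determined by its Laplace transform on $B$. So (\ref{dist}) and the first part of (\ref{two}) give $G=G'$ and $rG=r'G$ in the limit. By continuity, $r=r'$ on $I\times\mathrm{supp}\,\nu$. Looking near each end of $I$, and using that $\nu$ has nonsingular covariance, we get $r_\pm=r_\pm'$. Hence $\delta\to0$.

Along a further subsequence, $\delta^{-1}\log(r_s/r_s')$ converges to an affine function $\ell_s$, and $\ell_-$ and $\ell_+$ are not both zero. Then $q/\delta$ converges uniformly to the continuous function $\dot q$ that equals $r_s(r_s-r_{-s})\ell_s$ on side $s$ of $\tau$. Dividing the second part of (\ref{two}) by $\delta$ and passing to the limit gives $\dot q=G(\dot q)\,r$ on $I\times\mathrm{supp}\,\nu$. At $x=\tau$ we have $\dot q=0$, so $G(\dot q)=0$ and $\dot q$ vanishes on that whole set. Since $r_+\ne r_-$ for $x\ne\tau$, both $\ell_-$ and $\ell_+$ are zero. This is a contradiction. $\square$

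\head{Proof of Theorem 3.} (i) Fix $f\in\cE$, and let $\hat N_f$ be the sample version of $N_f$. Symmetrize, order the subjects by follow-up time, and apply Doob's inequality to the partial sums. This gives
\[
E\sup_t|\hat N_f(t)-N_f(t)|\le C\{E[f^{*2}N(t^*)]/n\}^{1/2}\le C(\eps/n)^{1/2}.
\]
The same bound holds for the derivatives in $(a,b)$, so (\ref{sob}) on $3B$ makes it uniform in $f$. The other two terms of (\ref{dist}) have mean $O(n^{-1/2})$. The sample versions are thus at distance $O_p(D^{-1/2})$ from the true model, and so is the fitted model. Lemma 5 gives $|\check\theta-\theta|=O_p(D^{-1/2}/\eps)=O_p(n/D^{3/2})$.

(ii) Let $\delta$ be the minimum in the statement. Use Step 1 of the proof of Theorem 2 with $f=(r'-r)g$. Put $g'=g+u$ and leave the censoring unchanged. This defines a neighbor in $\cP_0(\eps)$. By (\ref{invis}),
\begin{equation}
\|g'-g\|_*^2+\|r'g'-rg\|_*^2=o(1/n). \label{first}
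\end{equation}

Let $\psi$ range over a family of entire functions that is uniformly bounded on compact sets. We claim that
\begin{equation}
\|\psi(r')g'-\psi(r)g\|_*\le C\delta . \label{higher}
\end{equation}
The difference equals $\{\psi(r')-\psi(r)\}g+\sum_s\psi(r')u_s$, and its first term is uniformly $O(\delta)$. The divided difference $A=\{\psi(r_+')-\psi(r_-')\}/(r'_+-r'_-)$ is an entire function of $x$, uniformly bounded on compact sets. By (\ref{hide}),
\[
\psi(r')u_s=\psi(r'_{-s})u_s+Ah_s-Af_s .
\]
The last term is uniformly $O(\delta)$. For the other two, Lemma 3(ii) with $M=\kappa_\xi+1$ and the bound in (\ref{sum}) give norm $O(\delta)$. This proves (\ref{higher}).

Write $\Lambda=\Lambda_0(t)\le C\eps$. The sub-density of an event at time $t$ is $e^{-\mu t}\lambda_0(t)\,(re^{-\Lambda r}g)*\varphi$. The sub-density of a censoring at time $t$, relative to the censoring distribution, is $(e^{-\Lambda r}g)*\varphi$. We have
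\[
re^{-\Lambda r}=r+\Lambda\psi_1(r),\qquad e^{-\Lambda r}=1-\Lambda r+\Lambda^2\psi_2(r),
\]
where $\psi_1$ and $\psi_2$ are entire and bounded on compact sets, uniformly in $\Lambda\le C$. By (\ref{first}) and (\ref{higher}), the $\chi^2$ divergence for one subject is at most
\[
o(1/n)+C\eps\cdot\eps^2\delta^2+C\eps^4\delta^2\le o(1/n)+Ca^2/n,
\]
because $\delta^2\le a^2/(n\eps^3)$. Hence $\limsup4\,\TV_n^2\le e^{Ca^2}-1$, which gives $\limsup\TV_n\le Ca$. $\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agami, S. (2022). Correcting for measurement error in segmented Cox model. arXiv:2207.09069.

Agami, S., Zucker, D. M. and Spiegelman, D. (2018a). Estimation in the Cox survival regression model with covariate measurement error and a changepoint. arXiv:1808.07662.

Agami, S., Zucker, D. M. and Spiegelman, D. (2018b). Cox model with covariate measurement error and unknown changepoint. arXiv:1808.08229.

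Aragam, B. and Tai, W. M. (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. \emph{Conference on Learning Theory}. arXiv:2203.15150.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Huang, Y. and Wang, C. Y. (2000). Cox regression with accurate covariates unascertainable: a nonparametric-correction approach. \emph{J. Amer. Statist. Assoc.} 95, 1209--1219.

Kong, F. H. and Gu, M. (1999). Consistent estimation in Cox proportional hazards model with covariate measurement errors. \emph{Statist. Sinica} 9, 953--969.

K\"uchenhoff, H. and Carroll, R. J. (1997). Segmented regression with errors in predictors: semi-parametric and parametric methods. \emph{Statist. Med.} 16, 169--188.

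Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Martin-Magniette, M.-L. and Taupin, M.-L. (2009). Estimation of the hazard function in a semiparametric model with covariate measurement error. \emph{ESAIM Probab. Statist.} 13, 87--114. arXiv:math/0606192.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. \emph{Biometrics} 48, 829--838.

Shklyar, S. (2016). Equivariant adjusted least squares estimator in two-line fitting model. arXiv:1604.02928.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

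Zucker, D. M. (2005). A pseudo-partial likelihood method for semiparametric survival regression with covariate errors. \emph{J. Amer. Statist. Assoc.} 100, 1264--1277.
\par}

\end{document}
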